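# A Sharp Clusterability Threshold for Ward's Method and the Price of Narrow Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well separated the clusters of a data set must be for Ward's method to approximate the $k$-means objective. The method was known to be a 2-approximation under $\alpha$-centre proximity with $\alpha>3+2\sqrt2\approx5.83$, and to fail for $\alpha=1+\sqrt2\approx2.41$. The range in between was open.

We show that the threshold is $1+\sqrt2$. Above it, the approximation ratio is constant in every fixed dimension and $O(\log n)$ in arbitrary dimension. Below it, the ratio is polynomial in the number $n$ of points, even in a fixed dimension. For $\delta$-centre separation the corresponding threshold is $2+\sqrt2$.

In unbounded dimension there is a second transition. The ratio is bounded when the gaps between clusters exceed twice their radii, and the factor two cannot be lowered.

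## 1 Introduction

Ward's method [13] builds a hierarchy of clusterings by always performing the merge that increases the $k$-means cost the least. It has been in routine use for sixty years, although in the worst case its $k$-clustering is far from optimal. The usual explanation is that data worth clustering consist of well separated groups. Ben-David [6] asks that such explanations be quantitative and that they cover algorithms which people actually run.

For Ward's method, Großwendt, Röglin and Schmidt [10] gave a guarantee under strong separation and a counterexample under weak separation. Their two constants differ by a factor of two or more. Closing this range meets three obstacles:

- Under moderate separation, the method does merge fragments of different clusters before those clusters are complete.
- The resulting mixed clusters can merge with each other, and each generation of such merges can multiply the cost.
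- Cluster sizes are arbitrary, so large distances do not imply expensive merges.

We therefore count the wrong merges instead of excluding them. A geometric argument shows that each cluster is responsible for few of them. A cluster responsible for an early one has a centre that is cheap to remove. Finally, there cannot be many removable centres, since otherwise Ward's method would have reached $k$ clusters sooner.

The results are as follows.

- Centre proximity $\alpha>1+\sqrt2$, or centre separation $\delta>2+\sqrt2$, gives the ratio $O(\min\{\log n,\,55^d\})$ in $\mathbb R^d$ (Theorem 3).
- Both constants are optimal: below them the ratio reaches $n^{1/5}$ in $\mathbb R^{50}$ (Theorem 1).
- Relative gaps larger than 2 give a constant ratio in all dimensions. This covers $\alpha>3$ and $\delta>4$ (Theorem 2).
- The gap 2 is optimal: below it the ratio can be $\Omega((\log n)^{1/3})$, even with $\alpha=2.79$ (Theorem 4).

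Section 2 reviews earlier work and fixes notation. Section 3 gives the polynomial lower bound. Section 4 develops the counting argument and applies it to wide gaps, and Section 5 extends it to narrower ones. Section 6 proves that the second transition exists. Sections 7 and 8 compare the results with the earlier ones and state what remains open.

## 2 Ward's method and cluster separation in earlier work

Let $X$ be a multiset of $n\ge2$ points in $\mathbb R^d$. A point of weight $w$ means $w$ coinciding points. For $A\subseteq X$, let $\mu_A$ be its centroid and let $\Delta(A)=\sum_{x\in A}\|x-\mu_A\|^2$.

We consider a reference partition $O_1,\dots,O_k$ with pairwise distinct centres $c_i=\mu_{O_i}$. Its radii are $r_i=\max_{x\in O_i}\|x-c_i\|$ and its cost is $Q=\sum_i\Delta(O_i)$. The least cost of a $k$-clustering is $\mathrm{opt}_k$.

**Definition 1.** The reference partition has the following properties if the stated inequality holds for all $i\neq j$.

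- *$\delta$-centre separation* [7]: $\|c_i-c_j\|\ge\delta\max_l r_l$. The *weak* version [10] asks only for $\|c_i-c_j\|\ge\delta r_i$.
- *$\alpha$-centre proximity* [3]: $\|x-c_j\|\ge\alpha\|x-c_i\|$ for all $x\in O_i$.
- *Gap $g$*: $\|x-y\|\ge g\|x-c_i\|$ for all $x\in\operatorname{conv}O_i$ and $y\in\operatorname{conv}O_j$.

For $\delta>2$ and $\alpha>1$ these notions form a chain:
$$\text{weak }\delta\text{-separation}\Rightarrow(\delta-1)\text{-proximity},\qquad \alpha\text{-proximity}\Rightarrow\text{gap }\alpha-1. \tag{1}$$
The first implication is the triangle inequality. For the second, the proximity inequality describes a ball, so it extends to convex hulls. Hence $\|x-y\|\ge\alpha\|x-c_i\|-\|y-c_j\|$. Together with the symmetric inequality, this gives $\|x-y\|\ge(\alpha-1)\max\{\|x-c_i\|,\|y-c_j\|\}$.

Centre proximity is the property behind several exact algorithms for stable instances [3, 4, 1]. These algorithms were designed for the purpose and rely on dynamic programming over a tree. Work on the standard linkage methods includes diameter guarantees [9] and parallel running times [5].

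The closest work to ours is [10]. Write $W_k$ for the cost of Ward's $k$-clustering. That paper proves two results about separated data:

- $W_k\le2\,\mathrm{opt}_k$ if the optimal clustering has weak separation $\delta>2+2\sqrt2$ or proximity $\alpha>3+2\sqrt2$.
- There are instances with $k=2^d$ and $\delta=\alpha=1+\sqrt2$ on which $W_k=\Omega((3/2)^d)\,\mathrm{opt}_k$.

We know of no published result for the values in between.

We now recall the algorithm. It starts from singletons and repeatedly merges two clusters that minimise
$$D(A,B)=\Delta(A\cup B)-\Delta(A)-\Delta(B)=\frac{|A||B|}{|A|+|B|}\|\mu_A-\mu_B\|^2 .$$
All our results hold for every way of breaking ties. Call $t/|A|$ the *reach* of $A$ at level $t$. Then
$$D(A,B)\ge t\iff\|\mu_A-\mu_B\|^2\ge\frac t{|A|}+\frac t{|B|}, \tag{2}$$
and likewise with strict inequalities. The Lance–Williams formula [12] reads
$$D(A\cup B,E)=\frac{(|A|+|E|)D(A,E)+(|B|+|E|)D(B,E)-|E|D(A,B)}{|A|+|B|+|E|}.$$
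It shows that merge costs never decrease. It also lets us follow a run in rounds.

**Lemma 1.** Suppose that some disjoint pairs of current clusters cost at most $t$ each, and that all other pairs cost more than $t$. Then the next merges are exactly the designated pairs.

*Proof.* If $D(A,B)\le t$ while $D(A,E)$ and $D(B,E)$ exceed $t$, the formula gives $D(A\cup B,E)>t$. So the hypothesis persists after each merge. ∎

## 3 Insufficiency of centre proximity below $1+\sqrt2$

**Theorem 1.** For every $\delta<2+\sqrt2$ there are arbitrarily large data sets in $\mathbb R^{50}$ whose optimal $k$-clustering has $\delta$-centre separation and for which $W_k\ge n^{1/5}\,\mathrm{opt}_k$. By (1), the same holds for every proximity $\alpha<1+\sqrt2$ and every gap $g<\sqrt2$.

As in [10], light points will merge along a binary tree while avoiding heavy points. We change that construction in two ways. Separate directions at the bottom of the tree improve the separation, and reused coordinates at the top bound the dimension.

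To *spread* a complete binary tree with lengths $h_1\le h_2\le\cdots$, give the inner nodes $u$ orthonormal vectors $e_u$. Put the root at the origin. If a node $u$ of height $i$ lies at $x_u$, put its children at $x_u\pm h_ie_u$. Siblings of height $i$ are then at squared distance $4h_{i+1}^2$. Any other two nodes of height $i$ are at squared distance at least $6h_{i+1}^2$.

*Proof.* **The block.** Fix $\beta<1/2$ close to $1/2$. Define
$$R_0=1,\qquad h_{i+1}=\sqrt\beta\,R_i,\qquad R_1=1+h_1,\qquad R_i^2=R_{i-1}^2+h_i^2\quad(i=2,3).$$
Spread a tree of height 3 in $\mathbb R^7$. Put a light point of weight 1 at each leaf $x_u\pm h_1e_u$, and its *anchor* of weight $3^L$ at $x_u\pm R_1e_u$. We will let $L\to\infty$.

A node of height $i$ is at distance at least $R_i$ from every anchor. Two anchors are at distance at least $R_1\sqrt{4\beta+2}$, which tends to $2+\sqrt2$ as $\beta\to1/2$. Choose $\beta$ so that this distance exceeds $\delta$ and so that $R_3^2=(1+\beta)^2R_1^2>6.5$.

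**The copies.** Let $\eta_j^2=3\cdot1.45^{j-1}$, and let $f_0,\dots,f_{42}$ be further orthonormal vectors. The data set consists of the translates of the block by
$$\sum_{j=1}^L\sigma_j\eta_jf_{j\bmod43},\qquad\sigma\in\{\pm1\}^L.$$
For integers $u_j$ with $|u_j|\le2$ we have
$$\Big\|\sum_j u_j\eta_jf_{j\bmod 43}\Big\|^2\ge0.98\sum_ju_j^2\eta_j^2. \tag{3}$$
Indeed, let $J$ be the largest index with $u_J\ne0$. The terms with $j>J-43$ are orthogonal, and their sum has length at least $\eta_J$. The lengths of all other terms add up to less than $0.0041\,\eta_J$. This proves (3). In particular, different copies are at squared distance more than $11.7>(2+\sqrt2)^2$.

**The optimum.** Let $k=8\cdot2^L$. Pairing each light point with its anchor costs at most $k$. So an optimal solution has a centre within distance $\sqrt{k/3^L}=o(1)$ of every anchor, and this uses up all $k$ centres. Each light point is strictly closest to its own anchor. Hence the pairing is optimal, and it has $\delta$-centre separation for large $L$.

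**The run.** Coinciding points merge first. We then apply Lemma 1 repeatedly, checking its hypothesis with (2). All levels used are $O(2.9^L)$, so anchors have reach $o(1)$.

In the first three rounds, siblings of height $i=0,1,2$ merge inside the blocks. Their squared distance is below 9 and smaller than that of any other pair of light clusters. Their reach is $2\beta R_i^2<R_i^2$, so no anchor interferes.

After $i$ further rounds, the light clusters have equal weights and centroids $\sum_{j>i}\sigma_j\eta_jf_{j\bmod43}$. Those differing only in $\sigma_{i+1}$ are at distance $2\eta_{i+1}$. By (3), all other light pairs are farther apart. The reach in this round is $2\eta_{i+1}^2=6\cdot1.45^i$, whereas by (3) every anchor is at squared distance at least
$$R_3^2+0.98\sum_{j\le i}\eta_j^2\ge6.5\cdot1.45^i .$$

So all light points end in one cluster, and at that moment $k+1$ clusters remain. The last of these merges costs $k\eta_L^2$. Thus $W_k/\mathrm{opt}_k\ge3\cdot1.45^{L-1}$. Since $n\le16\cdot6^L$ and $1.45^5>6$, the theorem follows. ∎

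## 4 The basic bound: counting crossings

In this section and the next, the reference partition has gap $g>\sqrt2$. It need not be optimal. Put
$$\theta=2/g^2<1,\qquad\varepsilon=1-\theta .$$
We may assume $2\le k<n$, and we let the algorithm run until one cluster remains.

**Definition 2.** A cluster is *pure* if it lies inside one $O_i$. A *crossing* is a merge of pure clusters $A\subseteq O_i$ and $B\subseteq O_j$ with $i\ne j$. We name the parts so that $|A|\le|B|$, and we *charge* the crossing to $O_i$.

**Theorem 2.** (i) If at most $\nu\ge1$ crossings are charged to each $O_i$, then $W_k=O(\nu\varepsilon^{-4})\,Q$. (ii) If $g>2$, then $W_k=O\big((1-4/g^2)^{-2}\big)\,Q$ in every dimension.

The proof occupies this section. We begin with the geometry of crossings. For a crossing of cost $t$ charged to $O_i$, write
$$\ell=\|\mu_A-\mu_B\|,\qquad\rho^2=t/|A|,\qquad a=\mu_A-c_i,\qquad v=\Delta(A)/|A| .$$

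**Lemma 2.** Every crossing satisfies
$$\ell^2\le2\rho^2,\qquad\|a\|^2+v/2\le\theta\rho^2,\qquad\|c_i-c_j\|\le4\rho,\qquad r_i\le6\rho .$$

*Proof.* The first inequality follows from $|A|\le|B|$.

Averaging $\|x-\mu_B\|^2\ge g^2\|x-c_i\|^2$ over $x\in A$ gives $\ell^2+v\ge g^2(\|a\|^2+v)$. Since $g^2-1\ge g^2/2$, the second inequality follows.

Both centroids lie within $\ell/g$ of their centres, so $\|c_i-c_j\|\le(1+\sqrt2)\ell\le4\rho$.

Finally, a point $x\in O_i$ farthest from $c_i$ satisfies $gr_i\le\|x-\mu_B\|\le r_i+\|a\|+\ell\le r_i+(1+\sqrt2)\rho$. This gives $r_i\le6\rho$. ∎

**Lemma 3.** Let crossings $p$ and $q$ be charged to $O_i$, with $p$ performed first, and let $s=t_p/t_q$. Then $\rho_p\le2r_i$ and
$$\|a_p-a_q\|^2\ge\rho_p^2+s\rho_q^2-(1-s)v_q . \tag{4}$$

*Proof.* The centres are distinct, so crossings have positive cost by Lemma 2, and $0<s\le1$. The sets $A_p$ and $A_q$ are disjoint. Just before $p$, the set $A_q$ is a union of $u\ge1$ current clusters $E$. By (2), each of them satisfies
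$$\|\mu_E-\mu_{A_p}\|^2\ge\rho_p^2+t_p/|E|.$$
This already gives $\rho_p\le2r_i$. Averaging with weights $|E|/|A_q|$ yields
$$\|a_p-a_q\|^2+v'\ge\rho_p^2+su\rho_q^2,$$
where $|A_q|v'$ is the total cost of the $u-1$ merges that later join these clusters. Clearly $v'\le v_q$. Each of these merges costs at most $t_q$, so $u\rho_q^2\ge\rho_q^2+v'$. Substituting proves (4). ∎

In particular, a cluster with $r_i=0$ is charged at most once. We will also use the following standard fact.
$$\text{At most }1+2/\kappa\text{ vectors in the unit ball have pairwise inner products }\le-\kappa/2. \tag{5}$$
It holds because the squared length of their sum is non-negative.

Next we turn to costs. Let $m(t)$ be the number of clusters, and $W(t)$ their cost, after all merges of cost at most $t$. Let $n_i(t)$ be the number of pure clusters inside $O_i$ at that moment. The next lemma is a form of the charging argument of [10].

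**Lemma 4.** $\int_0^\infty(n_i(t)-1)_+\,dt\le2\Delta(O_i)$.

*Proof.* Let $P_1,\dots,P_p$ be the maximal pure clusters formed inside $O_i$, in the order in which they are merged away. Let $t_1,\dots,t_p$ be the costs of those merges. The integral equals $\sum_j\Delta(P_j)+\sum_{j<p}t_j$.

When $P_j$ is merged away and $j<p$, some current cluster $E$ lies inside $P_{j+1}$. Hence
$$t_j\le D(P_j,E)\le|P_j|\,\|\mu_{P_j}-c_i\|^2+|E|\,\|\mu_E-c_i\|^2\le|P_j|\,\|\mu_{P_j}-c_i\|^2+\sum_{x\in P_{j+1}}\|x-c_i\|^2 .$$
The first terms, together with $\sum_j\Delta(P_j)$, add up to at most $\Delta(O_i)$. So do the second terms. ∎

The following lemma limits how fast merge costs can grow, and it needs no separation. Its first step bounds the cost of a group of clusters from below by their size-weighted pairwise distances, as is done in [11].

**Lemma 5.** Suppose that some $k'$ centres serve $X$ at cost $Q'$. Let $\tau>0$ and $H=W(\tau)+Q'$. For $u\ge1$, let $t_u$ be the cost of the merge from $k'+u$ to $k'+u-1$ clusters. If $t_u>\tau$, then $t_u\le72H^2/(\tau u^2)$.

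*Proof.* Let $V_u=W_{k'+u}$ and $G_u=V_u+Q'$. Assign each of the $k'+u$ clusters to the centre nearest to its centroid. If a centre $c$ receives $q\ge1$ clusters of total size $w$, then
$$\sum_A|A|\,\|\mu_A-c\|^2\ge\frac1w\sum_{\{A,B\}}|A||B|\,\|\mu_A-\mu_B\|^2\ge\frac{t_u}w\sum_{\{A,B\}}(|A|+|B|)=(q-1)t_u .$$
Summing over the centres and applying Minkowski's inequality gives
$$ut_u\le\big(\sqrt{V_u}+\sqrt{Q'}\big)^2\le\min\big\{2G_u,\;G_u+2\sqrt{G_uQ'}\big\}. \tag{6}$$

Put $x_u=\sqrt{(u+1)G_u}$. Then
$$x_{u-1}^2=uG_u+ut_u\le x_u^2+2x_u\sqrt{Q'/(u+1)},$$
so $x_{u-1}\le x_u+\sqrt{Q'/(u+1)}$.

Let $U=m(\tau)-k'$. If $t_u>\tau$, then $u\le U$. We have $G_U=H$, and (6) gives $U\le2H/\tau$. Summing the recurrence from $U$ down to $u$,
$$x_u\le\sqrt{(U+1)H}+2\sqrt{(U+1)Q'}\le3\sqrt{2UH}\le6H/\sqrt\tau .$$
Finally, $t_u\le2G_u/u\le2x_u^2/u^2$. ∎

*Proof of Theorem 2(i).* Let $\lambda$ be the cost of the merge from $k+1$ to $k$ clusters. If $\lambda=0$, then $W_k=0$. Otherwise put
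$$K=2000/\varepsilon^2,\qquad\tau=\lambda/(54K\nu)^2 .$$
Call $i$ *active* if $O_i$ is charged a crossing of cost at most $\tau$. Let $J$ be the number of active indices.

**The cost up to level $\tau$.** Every cluster that is not pure contains a crossing. So $m(t)\le\sum_in_i(t)+\nu J$ for $t\le\tau$. Since $m(\tau)>k$, Lemma 4 gives
$$W(\tau)=\int_0^\tau\big(m(t)-m(\tau)\big)\,dt\le2Q+\nu J\tau. \tag{7}$$

**Active centres are cheap to remove.** Define
$$Z_i=\sum_{x\in O_i}\max_E\|\mu_E-c_i\|^2,$$
where $E$ runs over the clusters containing $x$ that are formed up to level $\tau$, including the singleton.

Choose $x\in X$ uniformly and undo the merges of cost at most $\tau$ one at a time. The centroid of the cluster containing $x$ is a martingale that ends at $x$. Its mean squared displacement is $W(\tau)/n$. Doob's $L^2$ maximal inequality and the triangle inequality give
$$\sum_iZ_i\le\big(3\sqrt{W(\tau)}+\sqrt Q\big)^2\le10\,(W(\tau)+Q).$$

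Let $i$ be active, and take a crossing that witnesses this, with partner inside $O_{j(i)}$. Just before it, every cluster other than $A$ has its centroid at distance at least $\rho$ from $\mu_A$. That centroid is therefore at distance at least $(1-\sqrt\theta)\rho\ge\varepsilon\rho/2$ from $c_i$. Thus $(|O_i|-|A|)\rho^2\le4Z_i/\varepsilon^2$. Also $|A|\rho^2\le\tau$. By Lemma 2, serving $O_i$ from $c_{j(i)}$ instead of $c_i$ raises the cost by
$$|O_i|\,\|c_i-c_{j(i)}\|^2\le16\tau+64Z_i/\varepsilon^2 .$$

The graph with edges $\{i,j(i)\}$ is 3-colourable, because none of its subgraphs has more edges than vertices. So we can remove at least $J/3$ active centres while keeping their partners. This leaves $k'\le k-J/3$ centres, of cost
$$Q'\le Q+16J\tau+640\,(W(\tau)+Q)/\varepsilon^2.$$
Combining this with (7),
$$H:=W(\tau)+Q'\le K(Q+\nu J\tau). \tag{8}$$

**There are few active centres.** Apply Lemma 5 with $u=k+1-k'>J/3$, for which $t_u=\lambda$. It gives
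$$J\tau\le27H\sqrt{\tau/\lambda}=H/(2K\nu).$$
Now (8) yields $H\le2KQ$. A second use of Lemma 5 bounds the remaining merges:
$$W_k\le W(\tau)+\sum_{u\ge1}\min\Big\{\lambda,\frac{72H^2}{\tau u^2}\Big\}\le H+17H\sqrt{\lambda/\tau}=O(K^2\nu)\,Q .\qquad∎$$

*Proof of Theorem 2(ii).* Here $\theta<1/2$. Put $\kappa=(1-2\theta)/72$ and fix $i$ with $r_i>0$. For each crossing charged to $O_i$, the number $\|a\|^2+v$ lies in $[0,r_i^2]$. Cut this range into $\lceil1/\kappa\rceil$ intervals of length at most $\kappa r_i^2$.

Suppose that $p$ precedes $q$ and both fall into the same interval. Then (4) and Lemma 2 give
$$-2\langle a_p,a_q\rangle\ge\rho_p^2-\|a_p\|^2-(\|a_q\|^2+v_q)\ge\rho_p^2-(2\|a_p\|^2+v_p)-\kappa r_i^2\ge(1-2\theta)\rho_p^2-\kappa r_i^2\ge\kappa r_i^2 .$$
By (5), applied to the vectors $a/r_i$, each interval holds at most $1+2/\kappa$ crossings. So $\nu=O(\kappa^{-2})$, and part (i) applies with $\varepsilon>1/2$. ∎

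## 5 Narrower gaps

When $g\le2$, the last argument no longer applies. Inequality (4) still restricts crossings of similar cost, and in bounded dimension it restricts all crossings.

**Theorem 3.** (i) If the reference partition has gap $g>\sqrt2$, then $W_k=O(\varepsilon^{-6}\log n)\,Q$ in every dimension. (ii) If it has $\alpha$-centre proximity with $\alpha>1+\sqrt2$, then, taking $g=\alpha-1$, we also have $W_k=O(\varepsilon^{-4}55^d)\,Q$. By (1), both bounds apply under weak centre separation $\delta>2+\sqrt2$.

*Proof.* By Theorem 2(i), it suffices to count the crossings charged to one $O_i$ with $r_i>0$. Set the last of them aside. By Lemmas 2 and 3, the others satisfy $r_i/6\le\rho\le2r_i$.

(i) Their costs $t=|A|\rho^2$ lie in $[r_i^2/36,\,4nr_i^2]$. Cut this range into $O(\varepsilon^{-1}\log n)$ intervals, each with endpoint ratio at least $1-\varepsilon/6$.

Let $p$ precede $q$ in the same interval. Lemma 2 gives $v_q\le2\rho_q^2$, so (4) becomes
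$$\|a_p-a_q\|^2\ge\rho_p^2+(1-\varepsilon/2)\rho_q^2.$$
Since $\|a\|^2\le(1-\varepsilon)\rho^2$, it follows that
$$-2\langle a_p,a_q\rangle\ge\varepsilon\rho_p^2+\tfrac\varepsilon2\rho_q^2\ge\varepsilon\rho_p\rho_q .$$
By (5), applied to the vectors $a/\rho$, each interval holds at most $1+2/\varepsilon$ crossings. Hence $\nu=O(\varepsilon^{-2}\log n)$.

(ii) Proximity gives a better bound on $v$. We use it with the constant $\alpha_0=1+\sqrt2$. Let $y=\|\mu_B-c_j\|$. Proximity at $\mu_B$ gives $\alpha_0y\le\ell+\|a\|$, so
$$\|\mu_A-c_j\|\le\ell+y\le\sqrt2\,\ell+\|a\|/\alpha_0\le2\rho+\|a\|/\alpha_0 .$$
Averaging the squared proximity inequality over $A$ gives $\alpha_0^2(\|a\|^2+v)\le\|\mu_A-c_j\|^2+v$. Maximising a quadratic in $\|a\|$, we obtain
$$(\alpha_0^2-1)\,v\le\big(2\rho+\|a\|/\alpha_0\big)^2-\alpha_0^2\|a\|^2\le\frac{4\rho^2}{1-\alpha_0^{-4}},$$
and therefore $v\le0.86\rho^2$.

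Split the crossings into $O(1)$ classes in which $\rho^2$ varies by a factor of at most $1.1$. Within a class, (4) gives
$$\|a_p-a_q\|^2\ge\rho_p^2-0.86\rho_q^2\ge0.05\rho_p^2\ge(r_i/27)^2 .$$
By comparing volumes, a ball of radius $r_i$ contains at most $55^d$ such points. Hence $\nu=O(55^d)$. ∎

## 6 Non-existence of a dimension-free constant for gaps below 2

The proof of Theorem 3(i) allows a cluster to cause new crossings at each scale of cost. We now show that this can happen, and that it makes the ratio unbounded.

**Theorem 4.** Let $g<2$ and $\alpha<\sqrt{5+2\sqrt2}\approx2.798$. There are arbitrarily large data sets with an optimal $k$-clustering that has gap $g$ and $\alpha$-centre proximity, and for which $W_k=\Omega\big((\log n)^{1/3}\big)\,\mathrm{opt}_k$. The convex hulls of the clusters are even at distance at least $g\max_ir_i$ from each other.

The idea is that hollow clusters release mixed clusters at many different scales. Each mixed cluster absorbs a sequence of points, which keeps it heavy enough to survive and carries it to a leaf of a tree. The trees then multiply the cost, as in Section 3.

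### The data set

Fix $r\in(1,1.01]$ so that, with $b=\sqrt2+r$, we have $2/r>g$ and $\sqrt{b^2+2}/r>\alpha$. Let $p$ be a large integer depending only on $r$, and let $L\to\infty$. Put
$$N=3^L,\qquad S_0=p(N+1),\qquad S=S_0+pN,\qquad M=N3^S .$$
Call a quantity *negligible* if it is $O(1/p)+o(1)$. All unit vectors introduced below are orthogonal to each other and to $\mathbb R^N$.

For each vertex $v$ of the cube $\{0,1\}^N$, let $o_v=\sqrt2\,b\,v\in\mathbb R^N$. For each edge $\gamma=\{u,v\}$ of the cube, take a new unit vector $f_\gamma$ and put
$$z_\gamma=\tfrac12(o_u+o_v)+\tfrac b{\sqrt2}f_\gamma .$$
The vectors $z_\gamma-o_u$ and $z_\gamma-o_v$ are orthogonal and have length $b$. At a fixed vertex $v$, the $N$ vectors $z_\gamma-o_v$ are orthogonal as well.

Divide the $N2^{N-1}$ edges into groups of size $2^L$. Identify each group with the leaves of its own spread tree of height $L$, with $h_i^2=\frac9{16}\,1.45^{i-1}$. Translate each tree by $N$ times a new unit vector, and let $z'_\gamma$ be the position of the leaf $\gamma$. With $H_i=h_1^2+\dots+h_i^2$, we have $h_{i+1}^2=0.45\,(H_i+\frac54)$. For large $L$ we also have $\|z_\gamma\|\le N\le\|z'_\gamma\|\le2N$.

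The *hub* of $\gamma$ at stage $s\le S$ is
$$z_\gamma(s)=\cos\varphi_s\,z_\gamma+\sin\varphi_s\,z'_\gamma,\qquad\varphi_s=\frac\pi2\cdot\frac{(s-S_0)_+}{pN}.$$
It moves by $O(1/p)$ per stage, and it has two further properties.

- **(H1)** Distinct hubs of the same stage are at squared distance at least $9/4$, and more than $11$ if they belong to different trees. Indeed, their squared distance is a convex combination of $\|z_\gamma-z_{\gamma'}\|^2\ge2b^2>11$ and $\|z'_\gamma-z'_{\gamma'}\|^2$.
- **(H2)** If $x$ is a non-negative combination of the cube directions and the vectors $f_{\gamma'}$, then $\|z_\gamma(s)-x\|\ge\|z_\gamma-x\|$. Indeed, $\|z_\gamma(s)\|\ge\|z_\gamma\|$ and $\langle z_\gamma(s),x\rangle\le\langle z_\gamma,x\rangle$. In particular, every hub is at distance at least $b$ from every $o_v$.

The reference clusters are of two kinds.

- The *vertex cluster* of $v$ has two *ballast points* $o_v\pm rf_v$ of weight $M$, where $f_v$ is a new unit vector. For the edge $\gamma$ at $v$ in direction $j\in\{1,\dots,N\}$, it also has a *seed* $o_v+\frac rb(z_\gamma-o_v)$ of weight $3^{pj}$.
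- For each edge $\gamma$ in direction $j$ and each stage $pj<s\le S$, there is a *feed cluster* with a new unit vector $e_{\gamma,s}$. It consists of a *feed point* $z_\gamma(s)+\sqrt2\,e_{\gamma,s}$ of weight $4\cdot3^{s-1}$ and an *anchor* $z_\gamma(s)+b\,e_{\gamma,s}$ of weight $2M$.

Let $k$ be the number of these clusters. All seeds together weigh at most $3^S$. So every cluster has size $(2+o(1))M$ and radius $r+o(1)$. Its centroid is within $o(1)$ of its *nominal centre*, which is $o_v$ or the anchor.

### Separation

Any two convex hulls are at distance at least 2:

- For two feed clusters, the private coordinates contribute $2+2$ to the squared distance.
- For a feed cluster and a vertex cluster, (H2) gives squared distance at least $2+(b-r)^2=4$.
- For two vertex clusters, a cube coordinate in which the vertices differ separates the hulls by $\sqrt2b-2r/\sqrt2=2$.

Moreover, every point $x$ is at squared distance at least $b^2+2$ from the nominal centre of every other cluster. If a feed cluster is involved, this follows in the same way from the private coordinates and (H2). If $x$ belongs to the vertex cluster of $u\neq v$, then $\|x-o_u\|=r$ and $\langle x-o_u,o_v-o_u\rangle\le rb$. Hence
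$$\|x-o_v\|^2\ge r^2+2b^2-2rb=b^2+2.$$
By the choice of $r$, the separation claims hold for large $L$.

### Optimality

We use a dual certificate of the kind familiar from clustering relaxations [2]. Let $Z=2.1M$, and give each $x\in O_i$ the price $\pi_x=\|x-c_i\|^2+Z/|O_i|$. It suffices to prove that
$$\sum_{x\in X}\big(\pi_x-\|x-y\|^2\big)_+\le Z\qquad\text{for every }y, \tag{9}$$
because then any $k$ centres cost at least $\sum_x\pi_x-kZ=Q$. For large $L$ we have $r_i^2\le1.03\le Z/|O_i|\le1.05$. Let $Y$ be the multiset of points whose term in (9) is positive.

Suppose first that $Y\subseteq O_i$. The sum is at most $|Y|\big(\|\mu_Y-c_i\|^2+Z/|O_i|\big)$. Since $c_i$ is the centroid of $O_i$, we have $|Y|\,\|\mu_Y-c_i\|\le r_i|O_i\setminus Y|$. Thus $|Y|\,\|\mu_Y-c_i\|^2\le r_i^2|O_i\setminus Y|$, and (9) follows.

Suppose now that $Y$ meets two clusters. All prices are at most $2.08$, and those of anchors are at most $1.06$. So two points of $Y$ are at squared distance less than $8.4$, and less than $6.2$ if one of them is an anchor.

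An anchor is at squared distance at least $b^2+2>7.8$ from all points of other clusters. For a ballast point the bound is $b^2+2+r^2>8.8$. Hence $Y$ contains only seeds and feed points. By (H1), its feed points of any one stage belong to a single tree. Therefore $|Y|\le3^S+2^{L+1}3^S\le M$, and the sum is at most $2.08M<Z$.

### The stages

Stage $s=1,\dots,S$ of the run has up to two rounds.

- In the *feeding round*, each existing *walker* absorbs the stage-$s$ feed point of its edge.
- If $s=pj$ with $j\le N$, a *seeding round* follows. The two seeds of each edge in direction $j$, which are at distance 2, merge into a new walker.

We verify this description by induction, using Lemma 1. If it holds through stage $s$, then the walker of $\gamma$ has weight $2\cdot3^s$ and centroid
$$z_\gamma(s)+\xi_s+O(1/p),\qquad\text{where}\quad\xi_{pj}=-f_\gamma,\quad\xi_s=\tfrac13\xi_{s-1}+\tfrac{2\sqrt2}3e_{\gamma,s}.$$
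The error term is the lag behind the moving hub. It stays $O(1/p)$ because each feeding divides it by three. It vanishes for $s\le S_0$, and it is orthogonal to all the vectors $e_{\gamma',s'}$.

Each $\xi_s$ is a unit vector. So a walker is at squared distance $3+O(1/p)$ from its next feed point. The levels of the two rounds are therefore $(4+O(1/p))3^{s-1}$ and $2\cdot3^s$. Up to negligible terms, the reaches are as follows.

| Round | Walker | Feed point of stage $s$ | Later feed point | Lightest remaining seeds | Other points |
|---|---|---|---|---|---|
| Feeding | $2$ | $1$ | $\le1/3$ | $\le4/3$ | $0$ |
| Seeding | $1$ | none left | $\le1/2$ | $2$ | $0$ |

By (2), we must show that the squared distance of each undesignated pair exceeds the sum of its reaches. We do this with a margin depending only on $r$, which absorbs the negligible terms.

1. **Two points of one reference cluster.** A feed point and its anchor are at squared distance $r^2>1$. In a vertex cluster, squared distances are at least $2r^2>2$, and at most one point has non-negligible reach.

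2. **Two points of different reference clusters.** The squared distance is at least 4. The reaches add up to at most $8/3$, except for two seeds of the current direction in a seeding round. Such seeds either form a designated pair or are at squared distance at least $2b^2>11$.

3. **A walker and an anchor.** Consider only the coordinates $e_{\gamma',s'}$. For a walker not yet fed, they contribute $b^2$. Otherwise the walker's projection on them has squared length at least $8/9$ and entries at most $2\sqrt2/3$. They then contribute at least $\frac89+b^2-\frac{4\sqrt2}3b>2.16$, which exceeds 2.

4. **A walker and a later feed point.** The reaches add up to at most $7/3$. If the walker has been fed, the same coordinates contribute at least $2+8/9$. If not, (H2) shows that it is at distance at least 1 from every hub, so the squared distance is at least 3.

5. **The remaining pairs when $s\le S_0$.** A walker and its current feed point project onto the midpoint of their cube edge. Distinct midpoints are at squared distance at least $b^2>5$. This handles a walker paired with another walker or with that walker's feed point. Every remaining seed or ballast point differs from a walker by $b/\sqrt2$ along the walker's edge, and by at least $r/\sqrt2$ along its own vector $f$. This gives squared distance more than $3.4>10/3$.

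6. **The remaining pairs when $s>S_0$.** No seeds are left, and the $f_\gamma$-component of $\xi$ is at most $3^{-p}$ in absolute value. Up to negligible terms, (H1) puts a walker at squared distance at least $9/4+2>4$ from other walkers, and at least $9/4+3$ from their current feed points. By (H2), it is at squared distance at least $b^2$ from ballast points.

### The trees

After stage $S$, only walkers, anchors and ballast points remain. We claim that the walkers now merge along the trees in $L$ rounds. All levels involved are $O(2.9^L3^S)=o(M)$, so anchors and ballast points keep negligible reach.

Consider the round that merges nodes of height $i$. Up to an error of length $O(1/p)$, the cluster of a node $u$ has centroid $x_u+\bar\xi$. Here $x_u$ is the position of the node, and $\bar\xi$ is the average of $2^i$ orthonormal vectors in the span of the $e_{\gamma,s}$. So siblings are at squared distance
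$$d_i^2=4h_{i+1}^2+2^{1-i}\le8h_{i+1}^2,$$
and their reach is $d_i^2/2=0.9\,(H_i+\frac54)+2^{-i}$.

Any other two nodes of the same tree are at squared distance at least $d_i^2+2h_{i+1}^2\ge1.25\,d_i^2$. Nodes of other trees and ballast points are at distance at least $N$, which is much larger than $d_i$.

For the anchors, use the tree coordinates of height at most $i$ and the translation vector of the tree of $u$. They show that every hub satisfies
$$\|z_\gamma(s)-x_u\|^2\ge H_i\sin^2\varphi_s+N^2(1-\sin\varphi_s)^2\ge\frac{H_iN^2}{H_i+N^2}=H_i-o(1).$$
The coordinates $e_{\gamma,s}$ add at least $2^{-i}+b^2-\frac{4\sqrt2}3b>2^{-i}+1.27$. So every anchor is at squared distance at least $H_i+\frac54+2^{-i}$, which is at least $1.05$ times the reach.

All these distances exceed 1, so the errors change them by a factor of only $1+O(1/p)$. Lemma 1 applies in every round.

More than $k$ clusters remain after the last round, and that round alone costs at least $2^{N-1}Mh_L^2$. On the other hand, $\mathrm{opt}_k$ is at most $r^2$ times the weight of all points other than anchors, which is $3\cdot2^NM$. Hence
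$$W_k/\mathrm{opt}_k\ge h_L^2/7=\Omega(1.45^L).$$
Since $\log n=O(p\,3^L)$ and $1.45^3>3$, Theorem 4 follows. ∎

## 7 Discussion

The table compares the new thresholds with the results of [10].

| | Centre proximity $\alpha$ | Centre separation $\delta$ | Gap $g$ |
|---|---|---|---|
| Unbounded ratio [10] | $\le1+\sqrt2$ | $\le1+\sqrt2$ | not studied |
| Ratio 2 [10] | $>3+2\sqrt2$ | $>2+2\sqrt2$ | not studied |
| From polynomial to constant, fixed $d\ge50$ | exactly $1+\sqrt2$ | exactly $2+\sqrt2$ | in $[\sqrt2,2]$ |
| From polynomial to $O(\log n)$, arbitrary $d$ | exactly $1+\sqrt2$ | exactly $2+\sqrt2$ | exactly $\sqrt2$ |
| From unbounded to constant, arbitrary $d$ | in $[2.79,3]$ | in $[2+\sqrt2,4]$ | exactly $2$ |

Our upper bounds place no condition on $k$ or on the cluster sizes. They compare Ward's method with any sufficiently separated partition, so a single run is good at every level of the hierarchy where such a partition exists. In the lower bounds, the separated partition is an optimal one.

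The constant factors are large, and we have not optimised them. Where the guarantee of [10] applies, its factor 2 is better.

## 8 Conclusions

Ward's method needs much less separation than was previously known to suffice. Polynomial losses disappear exactly when centre proximity passes $1+\sqrt2$, or when centre separation passes $2+\sqrt2$. Beyond these values the loss is constant in fixed dimension and at most logarithmic in general. A dimension-free constant holds for relative gaps above 2 and fails for gaps below 2.

Three points remain open. We have located the dimension-free transition exactly only in terms of the gap, while for $\alpha$ and $\delta$ we have the intervals in the last row of the table. For $\sqrt2<g<2$, the true growth of the ratio lies between $(\log n)^{1/3}$ and $\log n$. Finally, we have not determined the behaviour exactly at the thresholds.

## References

[1] H. Angelidakis, K. Makarychev, Y. Makarychev. Algorithms for stable and perturbation-resilient problems. STOC 2017.

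[2] P. Awasthi, A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, R. Ward. Relax, no need to round: integrality of clustering formulations. ITCS 2015.

[3] P. Awasthi, A. Blum, O. Sheffet. Center-based clustering under perturbation stability. *Information Processing Letters* 112, 2012.

[4] M.-F. Balcan, Y. Liang. Clustering under perturbation resilience. *SIAM Journal on Computing* 45, 2016.

[5] M. Bateni, L. Dhulipala, W. Fletcher, K. N. Gowda, D. E. Hershkowitz, R. Jayaram, J. Łącki. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047.

[6] S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437.

[7] S. Ben-David, N. Haghtalab. Clustering in the presence of background noise. ICML 2014.

[8] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[9] S. Dasgupta, E. Laber. New bounds on the cohesion of complete-link and other linkage methods for agglomeration clustering. arXiv:2405.00937.

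[10] A. Großwendt, H. Röglin, M. Schmidt. Analysis of Ward's method. SODA 2019. arXiv:1907.05094.

[11] M. A. Kłopotek. An aposteriorical clusterability criterion for $k$-means++ and simplicity of clustering. arXiv:1704.07139.

[12] G. N. Lance, W. T. Williams. A general theory of classificatory sorting strategies: 1. Hierarchical systems. *The Computer Journal* 9, 1967.

[13] J. H. Ward. Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association* 58, 1963.
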